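\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dnabla}{\nabla^\dagger}
\DeclareMathOperator{\dist}{dist}

\title{On a Short Convergence Proof for Learned Operator Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lunz, Hauptmann, Tarvainen, Sch\"onlieb and Arridge
that gradient descent with a learned forward-adjoint correction reaches a
neighbourhood of the accurate reconstruction. We prove it by naming a time at
which the trajectory lies in that neighbourhood: any maximiser of the accurate
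functional plus a suitable linear function of time. One subgradient inequality
at that time verifies the claim. The proof needs no gradient alignment, no
chain rule and no integration. It keeps the original constants and holds for
nonsmooth regularisers in Hilbert space. Choosing the time differently gives
the result for almost everywhere solutions and, in the smooth case, for
iterations with a fixed step size.
\end{abstract}

\section{Introduction}

Iterative reconstruction evaluates the forward model of an inverse problem many
times, which makes it attractive to replace an expensive model by a cheap one.
Consider the linear problem
\begin{equation}
Ax=y,
\end{equation}
where $A:X\to Y$ is a bounded operator between real Hilbert spaces, and let
$\widetilde A$ be a cheap approximation of $A$. Lunz et al.\ \cite{lunz} train
one network $F_\Theta$ to correct $\widetilde A$ and a second network $G_\Phi$
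to correct its adjoint. The resulting maps
\begin{equation}
A_\Theta=F_\Theta\circ\widetilde A,\qquad
A_\Phi^*=G_\Phi\circ\widetilde A^*
\end{equation}
take the place of $A$ and $A^*$ in gradient descent for the functional
\begin{equation}\label{eq:L}
\cL(x)=\frac12\|Ax-y\|_Y^2+\lambda R(x).
\end{equation}
Their main theorem \cite[Theorem 4.9]{lunz} states that these dynamics reach a
prescribed neighbourhood of the minimiser $\hat x$ of $\cL$, provided both
corrections are accurate enough along the way. Its proof rests on three lemmas
and a proposition, and is built around the alignment of the corrected gradient
with the accurate one.

In this paper we give a direct proof. The earlier arguments show that $\cL$
decreases at a definite rate \emph{whenever} the trajectory is outside the
neighbourhood, and then integrate to reach a contradiction. We instead inspect
\emph{one} time, selected by a maximum, and never differentiate $\cL$ along the
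trajectory. Smooth and nonsmooth regularisers are therefore handled by the same
few lines.

The theorem belongs to the wider study of gradient methods with bounded errors.
Dissipation estimates for smooth functionals can be found in
\cite{polyak,sontag}, and estimates based on the distance to a minimiser in
\cite{nedic}. Closest to our setting is the work of Bolte, Le, Moulines and
Pauwels \cite[Lemma 4]{bolte}. They treat nonsmooth functionals on $\R^p$ that
satisfy a chain rule along curves, and obtain a bound on the entry time of the
same form as ours. For convex functionals on Hilbert spaces such a chain rule
is due to Brezis \cite[Lemme 3.3]{brezis}. A complementary line of work
\cite{hkt} keeps the iterates near the training data, where a learned
correction can be trusted.

The tools we use are classical. Adding a linear function and passing to an
extremum is the device behind the mean value theorem. Testing the subgradient
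inequality along a curve is also a step in the proof of the convex chain rule.
The splitting of the gradient error is taken from \cite{lunz}, and the final
Cauchy--Schwarz estimate is standard, see \cite{bolte,sontag}. Our contribution
is to combine them at a single time, so that the remaining steps can be
dropped.

Section \ref{sec:setting} fixes the setting and reviews the existing arguments.
Section \ref{sec:convergence} contains the theorem and its proof. Finite step
sizes are treated in Section \ref{sec:computational}.

\subsection*{Glossary}
The following notation is used throughout.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Symbol & Description & Definition\\\hline
$A_\Theta$ & Corrected forward operator & Any map $X\to Y$\\
$A_\Phi^*$ & Corrected adjoint & Any map $Y\to X$\\
$\hat x$ & Accurate reconstruction & Minimiser of \eqref{eq:L}\\
$\nabla R(x)$ & Chosen subgradient of $R$ & Any element of $\partial R(x)$\\
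$\nabla\cL(x)$ & Accurate (sub)gradient & $A^*(Ax-y)+\lambda\nabla R(x)$\\
$\dnabla\cL_\Theta(x)$ & Corrected gradient &
  $A_\Phi^*(A_\Theta(x)-y)+\lambda\nabla R(x)$\\\hline
\end{tabular}
\end{center}

\section{Forward-adjoint correction}\label{sec:setting}

We fix $y\in Y$ and $\lambda>0$. No linearity or regularity of $A_\Theta$ and
$A_\Phi^*$ is required. Norms and inner products without a subscript are those
of $X$.

\begin{assumption}[Strong convexity]\label{ass:convex}
The functional $R:X\to\R_+$ is subdifferentiable, and strongly convex with
constant $m>0$.
\end{assumption}

In particular $R$ is lower semicontinuous, and $\cL$ has a unique minimiser
$\hat x$. We recall that a finite, lower semicontinuous convex function on a
Banach space is continuous, and indeed locally Lipschitz
\cite[Propositions 3.3 and 1.6]{phelps}.

\subsection{The corrected dynamics}

The same subgradient $\nabla R(x)$ is used in $\nabla\cL(x)$ and in
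$\dnabla\cL_\Theta(x)$, and its choice may vary with time. Adding the
subgradient inequalities of the two terms in \eqref{eq:L} shows that
$\nabla\cL(x)\in\partial\cL(x)$, that is,
\begin{equation}\label{eq:subgradient}
\langle\nabla\cL(x),z-x\rangle\le\cL(z)-\cL(x)\qquad\text{for all }z\in X.
\end{equation}
As in the analysis of \cite{lunz}, the gradient descent dynamics are given by a
trajectory of the flow
\begin{equation}\label{eq:flow}
\partial_t x(t)=-\dnabla\cL_\Theta(x(t)),\qquad x(0)=x_0.
\end{equation}

Given $\epsilon>0$, we call $\delta>0$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\|x-\hat x\|>\epsilon\quad\Longrightarrow\quad
\|s\|>\delta\ \text{ for all }s\in\partial\cL(x).
\end{equation}
This is the condition by which $\delta$ is picked in \cite[Theorem 4.9]{lunz}.
The hypothesis on the corrections is that the points $x$ of the trajectory
satisfy
\begin{equation}\label{eq:fit}
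\|A\|_{X\to Y}\,\|(A-A_\Theta)(x)\|_Y<\frac\delta4,\qquad
\|(A^*-A_\Phi^*)(A_\Theta(x)-y)\|<\frac\delta4 .
\end{equation}

\begin{remark}\label{rem:exists}
Admissible values always exist. Adding the strong convexity inequalities for
$s\in\partial\cL(x)$ and for $0\in\partial\cL(\hat x)$ gives
\begin{equation}\label{eq:monotone}
\lambda m\|x-\hat x\|^2\le\langle s,x-\hat x\rangle\le\|s\|\,\|x-\hat x\|.
\end{equation}
Hence $\delta=\lambda m\epsilon$ is admissible for every $y$. Much larger values
may be admissible too, and the theorem covers all of them.
\end{remark}

\subsection{Existing arguments}\label{sec:existing}

The \emph{dissipation argument} underlies \cite{bolte,lunz,sontag}. In its
shortest form, it establishes the chain rule
$\partial_t\cL(x(t))=\langle\nabla\cL(x(t)),\partial_tx(t)\rangle$, bounds the
right-hand side by a negative constant outside the neighbourhood, integrates in
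time, and contradicts the lower bound on $\cL$. If $R$ is only
subdifferentiable, then $\cL(x(t))$ need not be differentiable at every time,
even along a smooth curve. The chain rule then becomes a separate result, valid
almost everywhere \cite{brezis}.

The \emph{distance argument} avoids this issue. By \eqref{eq:monotone}, a
gradient error of norm at most $\delta/2$ gives
\[
\frac12\partial_t\|x-\hat x\|^2\le-\lambda m\|x-\hat x\|^2
+\frac\delta2\|x-\hat x\|,
\]
so the trajectory approaches the ball of radius $\delta/(2\lambda m)$ around
$\hat x$. This settles the case $\delta<2\lambda m\epsilon$, which includes the
value in Remark \ref{rem:exists}. It does not cover every admissible $\delta$,
as the next example shows.

\subsubsection{A toy case: a narrow valley}\label{sec:toy}

We model the null space of a forward operator, where only the regulariser acts.
Let $X=\R^2$, $A=A_\Theta=0$, $\lambda=1$ and
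\[
R(x)=\frac12\|x\|^2+12\dist(x,S),\qquad S=[-1,1]\times\{0\}.
\]
Then $\hat x=0$. For $x\notin S$ we have $\nabla\cL(x)=x+12\nu$, where $\nu$ is
the unit vector pointing to $x$ from its nearest point in $S$. Since
$\langle x,\nu\rangle\ge0$, the value $\delta=12$ is admissible for
$\epsilon=1$ and every $y$.

Let the corrected adjoint be the constant map $A_\Phi^*\equiv(-2,0)$, so that
\eqref{eq:fit} holds everywhere. A point $x=(1,b)$ with $0<b\le1/13$ lies
outside the unit ball, and yet the flow satisfies
\[
\frac12\partial_t\|x-\hat x\|^2=1-b^2-12b>0
\]
there. Under the hypotheses of the theorem, the distance to $\hat x$ can thus
increase outside the target neighbourhood.

\section{Convergence analysis}\label{sec:convergence}

We now prove \cite[Theorem 4.9]{lunz}, with an explicit time in place of
``eventually''.

\begin{theorem}[Convergence to a neighbourhood of $\hat x$]\label{thm:main}
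Let $\epsilon>0$, let $\delta$ be admissible, and let
$T>2(\cL(x_0)-\cL(\hat x))/\delta^2$. Suppose that $x:[0,T]\to X$ solves
\eqref{eq:flow} and that \eqref{eq:fit} holds along it. Then
$\|x(t)-\hat x\|\le\epsilon$ for some $t\in(0,T]$.
\end{theorem}

\begin{proof}
Let $t$ maximise the continuous function
\begin{equation}\label{eq:tilt}
\tau\mapsto\cL(x(\tau))+\frac{\delta^2}{2}\,\tau
\end{equation}
over $[0,T]$. Its value at $T$ exceeds its value at $0$, so $t>0$. Write
$s=\nabla\cL(x(t))$ and $g=\dnabla\cL_\Theta(x(t))$. By \eqref{eq:subgradient}
and maximality, for $0<h\le t$,
\begin{equation}\label{eq:back}
\langle s,x(t-h)-x(t)\rangle\le\cL(x(t-h))-\cL(x(t))\le\frac{\delta^2}{2}\,h .
\end{equation}
Dividing by $h$ and letting $h\downarrow0$ gives
$\langle s,g\rangle\le\delta^2/2$. By \eqref{eq:fit}, the vector
\begin{equation}\label{eq:error}
s-g=A^*(A-A_\Theta)(x(t))+(A^*-A_\Phi^*)(A_\Theta(x(t))-y)
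\end{equation}
has norm at most $\delta/2$. Hence
\[
\|s\|^2=\langle s,g\rangle+\langle s,s-g\rangle
\le\frac{\delta^2}{2}+\frac\delta2\|s\|,
\]
which forces $\|s\|\le\delta$. As $\delta$ is admissible,
$\|x(t)-\hat x\|\le\epsilon$.
\end{proof}

Of the four steps of the dissipation argument, only the pointwise estimate is
left. The chain rule, the integration and the contradiction are all replaced by
the choice of $t$. Compared with \cite{lunz}, we also dispense with the
alignment, its lower bound, the proposition on convergence under alignment
constraints, and the lemma on proximity to the minimiser. We note that for
differentiable $R$, where the chain rule is elementary, the dissipation
argument can be condensed to a similar length. The saving over that condensed
argument lies in the nonsmooth case, which here costs no additional step.

\begin{remark}[What the proof uses]
Apart from continuity of the trajectory, the flow equation and the fit
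\eqref{eq:fit} are used only at the maximiser of \eqref{eq:tilt}. A left
derivative suffices there, so the trajectory may have corners. Strong convexity
serves only to provide $\hat x$ and an admissible $\delta$. Moreover, an error
$o(h)$ in the first inequality of \eqref{eq:back} is harmless. The proof
therefore applies whenever $\cL$ is continuous and convex, or Fr\'echet
differentiable, and has a global minimiser satisfying \eqref{eq:admissible}.
This covers the relaxations of strong convexity mentioned in
\cite[Section 4.2]{lunz}.
\end{remark}

For nonsmooth $R$ one may prefer to impose the flow equation only almost
everywhere. The maximiser of \eqref{eq:tilt} could then be an exceptional time,
so we select $t$ by averaging instead. This uses the fundamental theorem of
calculus, but still no chain rule.

\begin{proposition}[Almost everywhere solutions]\label{prop:ae}
Theorem \ref{thm:main} remains true if $x$ is absolutely continuous with
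$x(0)=x_0$, and the flow equation and \eqref{eq:fit} hold for almost every
$t\in[0,T]$.
\end{proposition}

\begin{proof}
The functional $\cL$ is Lipschitz on the compact set $x([0,T])$, so
$\ell=\cL\circ x$ is absolutely continuous. Since
$\int_0^T\ell'=\ell(T)-\ell(0)>-\delta^2T/2$, we have $\ell'>-\delta^2/2$ on a
set of positive measure. Pick $t>0$ in this set at which the flow equation and
\eqref{eq:fit} hold. Then \eqref{eq:back} holds for all small $h>0$, and the
rest of the proof is unchanged.
\end{proof}

\section{Computational considerations}\label{sec:computational}

In computations the flow is replaced by the iteration
\begin{equation}\label{eq:iteration}
x_{n+1}=x_n-\mu\,\dnabla\cL_\Theta(x_n)
\end{equation}
with a step size $\mu>0$. The statement in \cite{lunz} mentions such iterates,
while its proof concerns the flow. For smooth functionals, inexact iterations
are usually analysed through the quadratic upper bound on $\cL$, see for
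instance \cite{polyak}. Looking back from a single iterate works as well.

\begin{proposition}[Convergence with a fixed step size]\label{prop:discrete}
Let $\cL$ be differentiable with $K$-Lipschitz gradient, and let
$0<\mu\le1/(2K)$. Let $\epsilon>0$, let $\delta$ be admissible, and let
$N>4(\cL(x_0)-\cL(\hat x))/(\mu\delta^2)$ be an integer. If \eqref{eq:fit} holds
at $x_0,\dots,x_{N-1}$, then $\|x_n-\hat x\|\le\epsilon$ for some $1\le n\le N$.
\end{proposition}

\begin{proof}
The first $N$ steps lower $\cL$ by less than $N\mu\delta^2/4$ in total, so one
of them satisfies $\cL(x_{n-1})-\cL(x_n)\le\mu\delta^2/4$. Write
$s=\nabla\cL(x_n)$ and $g=\dnabla\cL_\Theta(x_{n-1})=(x_{n-1}-x_n)/\mu$. Then
\eqref{eq:subgradient} gives $\langle s,g\rangle\le\delta^2/4$. The Lipschitz
bound and the splitting \eqref{eq:error}, taken at $x_{n-1}$, give
\[
\|s-g\|\le\|s-\nabla\cL(x_{n-1})\|+\|\nabla\cL(x_{n-1})-g\|
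\le\frac{\|g\|+\delta}{2}.
\]
Therefore
\[
\|s\|^2=2\langle s,g\rangle+\|s-g\|^2-\|g\|^2
\le\frac{\delta^2}{2}+\frac{\|g\|^2+\delta^2}{2}-\|g\|^2\le\delta^2,
\]
and \eqref{eq:admissible} yields the claim.
\end{proof}

\begin{remark}
Smoothness cannot be dropped here, however small the step size. In the toy case
of Section \ref{sec:toy}, take $A_\Phi^*\equiv(-1,0)$, any $\mu\in(0,2)$, and
$x_0=(1,b)$ with $b=12\mu/(2-\mu)$. Condition \eqref{eq:fit} holds everywhere,
but the iterates \eqref{eq:iteration} alternate between $(1,b)$ and $(1,-b)$ and
never enter the closed unit ball. For general subdifferentiable $R$, the theorem
of \cite{lunz} thus holds for the flow but not for a fixed step size.
\end{remark}

\section{Conclusion}

We have shown that the convergence theorem for learned forward-adjoint
corrections follows from one subgradient inequality, applied at a maximiser of
$\cL(x(t))+\delta^2t/2$. The argument covers every admissible $\delta$ and makes
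no distinction between smooth and nonsmooth regularisers. Like the original
theorem, it takes the trajectory as given and asserts that the neighbourhood is
reached. It makes no claim that the trajectory stays there. Although the fit of
the networks is used at one time only, that time is not known in advance, so
training along the trajectory as proposed in \cite{lunz} remains the natural way
to meet the hypothesis.

\end{document}
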